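# Coarse Q-learning as a Global Game: Equivalence, Robustness, and Fragility

Claude

*Autonomous unpublished manuscript*

## Abstract

A coarse learner averages payoffs within categories and chooses among the categories on a random menu. Jehiel and Satpathy show that, with self-correcting feedback and logit choice, she converges to a unique equilibrium. We ask what is predicted without logit. We prove that her problem is a binary-action global game in which categories are players, valuations are cutoffs, and choice shocks are signal errors. We derive sharp bounds on the long-run valuations of all asymptotically greedy learners. We then show that noise which appears in no valuation equilibrium condition can decide the outcome. Any continuous map from the shape of vanishing choice noise to relative valuations is approximated by a single decision problem. A myopic Bayesian with no choice noise can be given any finite list of long-run rankings by varying only the variance of a common mean-zero payoff shock. As a by-product, equilibrium selection in global games can depend on the distribution of i.i.d. noise in an essentially arbitrary way.

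**Keywords:** Valuation Equilibrium, Global Games, Misspecified Learning, Stochastic Choice

**JEL Codes:** C72, C73, D83, D91

## 1 Introduction

Ann and Bea eat at the same restaurants, where the wine list changes from one evening to the next. Neither keeps track of individual bottles. Each has one score per region, the average pleasure its wines have given her, and nearly always orders from the best-scoring region on the list. Their tastes are identical. They differ only in how they decide when two scores are almost level: Ann's hesitation follows logit and Bea's follows probit. If this hesitation is negligible and their experience is long, must they rank the regions alike?

Ann is the coarse Q-learner of Jehiel and Satpathy (2026a,b). Her choices determine which bottles enter each average, so her scores may have several possible limits or none. The central positive result of those papers concerns self-correcting feedback, under which a category that wins more comparisons collects worse experiences. Learning then converges to a unique equilibrium, which displays indifference as choice becomes precise. The valuation equilibria of Jehiel and Samet (2007) can form a continuum, and learning appears to single out one of them. Since logit serves to approximate optimal choice, one would like to know whether this selection comes from coarse learning or from the approximation.

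We find that it can come entirely from the approximation. Ann and Bea may each converge, from every prior, to opposite strict rankings. We establish four results.

First, the learner's problem is a *global game*. Treat each category as a player and the choice shocks as errors in private signals. The long-run valuations are then exactly the cutoffs of the game's unique equilibrium, for every shock distribution and every sensitivity (Theorem 1). Every binary-action game with strict strategic complementarities arises in this way.

Second, we identify what is *robust*. Two explicit vectors bound the long-run valuations of every learner whose rankings asymptotically respect her valuations, whether or not she converges. Both bounds are attained (Theorem 2).

Third, the dependence on the choice rule is *unrestricted*. Assign a vector of relative valuations, continuously, to each member of a compact family of i.i.d. shock distributions. One self-correcting decision problem reproduces the whole assignment, to any accuracy, at all high sensitivities (Theorem 3). This also gives a new result on global games: any two shapes of i.i.d. noise select opposite equilibria in some game.

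Fourth, removing choice noise does not restore a prediction based on expected payoffs. Consider a risk-neutral Bayesian who always maximizes her posterior mean. Given any finite list of rankings, there is one environment in which she almost surely settles on each of them at a suitable variance of a common mean-zero payoff shock (Theorem 4). The Berk–Nash equilibria and the limiting differential inclusion are the same at all these variances.

The mechanism is indifference itself. Keeping $n$ categories level imposes $n-1$ restrictions on the learner's choice frequencies, and there are usually many more frequencies than that. The remaining ones are set by the fluctuations around the tie, however small these are. They determine the level at which the tie settles, and that level decides strict comparisons with other categories.

Section 2 sets out the model, Section 3 gives examples, and Section 4 states the results. Section 5 discusses their implications and scope, Section 6 reviews earlier work, and Section 7 concludes. The appendix contains the proofs.

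## 2 Model

### 2.1 Primitives

There is a finite set $S$ of similarity classes. At each date $k\ge0$, Nature independently draws a nonempty menu $\omega_k\subseteq S$ with law $p$. Choosing $s$ from $\omega$ yields an independent payoff whose law depends only on $(s,\omega)$ and has mean $\pi_s(\omega)$ and finite variance. A menu is *competitive* if it has positive probability and at least two classes.

The triple $(S,p,\pi)$ is a *tree*, the reduced decision tree of Jehiel and Satpathy (2026a). An *environment* is a tree together with its payoff laws. Menu dependence only reflects which alternative represents a class: using a separate alternative for each pair $(s,\omega)$ gives a model with menu-independent payoffs.

### 2.2 Discrete-time Learning Model

Let $s_k$ be the class chosen at date $k$ and $r_k$ its payoff. A *prior* consists of initial valuations $v_{0,s}$ and weights $n_{0,s}>0$. Valuations are sample averages:

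$$
v_{k,s}=\frac{n_{0,s}v_{0,s}+\sum_{j<k}\mathbf 1\{s_j=s\}r_j}{n_{k,s}},\qquad n_{k,s}=n_{0,s}+\sum_{j<k}\mathbf 1\{s_j=s\}. \tag{1}
$$

This is coarse Q-learning with harmonic step sizes. It is also the posterior mean of a Bayesian with independent normal priors who believes that each class has i.i.d. normal payoffs.

Before seeing $\omega_k$, the learner forms a strict ranking $\tau_k$ of $S$. She then takes the highest-ranked available class. A ranking is *consistent with* $v$ if it puts $s$ above $t$ whenever $v_s>v_t$. We consider three kinds of rules.

- **Perturbed choice $(Q,\beta)$.** She ranks the numbers $v_{k,s}+\xi_{k,s}/\beta$, where $\beta>0$. The vectors $\xi_k$ are independent draws from a law $Q$ under which each difference $\xi_s-\xi_t$, $s\neq t$, is atomless. Independent Gumbel shocks give logit, and independent normal shocks give probit.
- **Greedy choice.** The ranking $\tau_k$ is always consistent with $v_k$.
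- **Asymptotically greedy choice.** For every $\delta>0$, almost surely, the dates at which $\tau_k$ puts some $t$ above some $s$ with $v_{k,s}>v_{k,t}+\delta$ have frequency zero. The rule may otherwise depend on history in any way.

### 2.3 Steady States

Write $B_s(\tau)$ for the set of classes that $\tau$ ranks below $s$. For $B\subseteq S\setminus\{s\}$ and $c\in\mathbb R$, define

$$
D_s(B)=\sum_{s\in\omega\subseteq B\cup\{s\}}p(\omega),\qquad
f_s(B,c)=\sum_{s\in\omega\subseteq B\cup\{s\}}p(\omega)\big(\pi_s(\omega)-c\big).
$$

These are the probability of choosing $s$, and its expected surplus over $c$, when $s$ is ranked above exactly the classes in $B$. Let $q_s=p(\{s\})$, and let $m_s=\mathbb E[\pi_s(\omega)\mid s\in\omega]$ be the mean payoff of $s$ over the menus that offer it.

**Definition 1.** A tree is *self-correcting* if, for every $s$, $q_s>0$ and $f_s(B,m_s)$ is nonincreasing in $B$. It is *strictly self-correcting* if, for every $s$, $q_s>0$ and $\pi_s(\omega)<m_s$ in each competitive menu containing $s$.

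The second property implies the first. It holds when all singleton menus occur and their payoffs are high enough, which is the setting of Theorem 5 in Jehiel and Satpathy (2026a). We borrow the name from Jehiel and Satpathy (2026b), but our condition does not refer to a choice rule.

For a lottery $\rho$ over rankings, put $f_s(\rho,c)=\mathbb E_\rho f_s(B_s(\tau),c)$. Its unique zero in $c$, denoted $g_s(\rho)$, is the expected payoff of $s$ conditional on being chosen. Under perturbed choice, let $\rho(v)$ be the law of the ranking of $v+\xi/\beta$, and set

$$
H_s(v)=f_s(\rho(v),v_s).
$$

**Definition 2.** A *smooth valuation equilibrium* (SVE) for $(Q,\beta)$ is a vector $v$ with $H(v)=0$. A *ranked valuation equilibrium* (RVE) is a pair $(v,\rho)$ such that $v=g(\rho)$ and every ranking in the support of $\rho$ is consistent with $v$.

For logit, the first notion is that of Jehiel and Satpathy. The second is a valuation equilibrium in which ties are broken by a random ranking.

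## 3 Illustrations

### 3.1 Example: An Interval of Equilibria

Take the rock–paper–scissors tree of Jehiel and Satpathy (2026a). Its three singleton and three binary menus are equally likely. In each binary menu the better class pays $1$ and the worse pays $-1$, with the usual cycle. Let singletons pay $7$, so that the tree is strictly self-correcting.

If the better class is chosen with probability $y$ in each binary menu, all three valuations equal $3+y$. Logit selects $y=1/2$. Every ranking gets either one or two of the three comparisons right, so random rankings can deliver any $y\in[1/3,2/3]$. By Theorem 2, every value in $[10/3,11/3]$ is the limit of some learner, and no asymptotically greedy learner has a limit point outside this interval.

### 3.2 Example: Logit versus Probit

There are three classes $a,b,c$. Menus $\{a,b\}$ and $\{b,c\}$ have weight one and pay zero. The singletons $\{a\},\{b\},\{c\}$ have weights $1/4,\,1,\,3/4$ and a very large common payoff. A rare menu $\{a,c\}$, of weight $\eta$, pays $400/\eta$ to $c$ and zero to $a$.

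To keep the valuations level, the learner must choose $b$ over $a$, and $c$ over $b$, about three times in four. How often she chooses $c$ over $a$ depends on the shape of her shocks. The answer is about $0.875$ for exponential shocks, $0.9$ for logit, and $0.911$ for probit, however large $\beta$ is. Up to a common constant, the tie settles near $87.5$, $90$, and $91.1$, respectively. A fourth class worth $90.5$ on this scale is strictly best for Ann and strictly worst for Bea.

### 3.3 Example: Payoff Risk

Now let choice be greedy. There are three classes $\ell,a,b$ and six equally likely menus, with the following expected payoffs for a large $M$.

| Class | Alone | Against $\ell$ | Against $a$ | Against $b$ |
|---|---|---|---|---|
| $\ell$ | $105$ | – | $35$ | $0$ |
| $a$ | $3M$ | $-4M$ | – | $-M$ |
| $b$ | $3M$ | $-4M$ | $-M$ | – |

The valuations of $a$ and $b$ are pulled toward that of $\ell$, and both gaps vanish. Suppose that $a$ is much riskier than the other classes. Its gap is then usually much larger than that of $b$, so $a$ is above $b$ at about the same dates at which it is above $\ell$.

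Balancing the payoffs shows that $\ell$ is chosen over $a$ with frequency about $2/5$, and over $b$ with frequency about $7/20$. All valuations end up near $68$. If $b$ is the risky class, these frequencies are exchanged and the valuations end up near $67$. No expected payoff has changed.

## 4 Results

### 4.1 Equivalence with Global Games

Turn each class into a player who can *stay* or *exit*. A state $\theta$ has a flat prior on $\mathbb R$, and player $s$ observes $x_s=\theta-\xi_s/\beta$, where $\xi\sim Q$. She therefore regards $x_t$ as distributed like $x_s+(\xi_s-\xi_t)/\beta$. Exit pays zero. Staying pays $f_s(B,x_s)$, where $B$ is the set of other players who exit.

In a self-correcting tree, staying is dominant at signals below $m_s$, exit is dominant at signals above $\pi_s(\{s\})$, and exits are strategic complements in between. This is a global game in the flat-prior, private-value form used by Frankel, Morris, and Pauzner (2003).

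**Theorem 1.** *Fix a self-correcting tree and any $(Q,\beta)$.*

1. *There is a unique SVE $v^*(Q,\beta)$. Under perturbed choice, $v_k\to v^*(Q,\beta)$ almost surely from every prior.*
2. *The global game has a unique Bayes–Nash equilibrium, up to behavior at the cutoffs. Player $s$ stays if $x_s<v^*_s(Q,\beta)$ and exits if $x_s>v_s^*(Q,\beta)$.*

*Conversely, every finite binary-action game with strict strategic complementarities has payoff differences $f_s(\cdot,0)$ for some self-correcting tree.*

To see why, consider a player whose signal equals her cutoff $v_s$. Player $t$ exits exactly when $v_t+\xi_t/\beta<v_s+\xi_s/\beta$. This is the event that the learner ranks $t$ below $s$. The player's indifference condition is therefore the learner's consistency condition. Indifference between classes corresponds to coordination among players, who all switch at the same state.

### 4.2 Robust Predictions

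Let $\mathcal R^+(U)$ be the set of lotteries over rankings that put every class in $U$ above every class outside $U$. Define $\mathcal R^-(U)$ in the same way, with $U$ at the bottom. Set

$$
\overline v_s=\max_{U\ni s}\ \max_{\rho\in\mathcal R^+(U)}\ \min_{t\in U}g_t(\rho),\qquad
\underline v_s=\min_{U\ni s}\ \min_{\rho\in\mathcal R^-(U)}\ \max_{t\in U}g_t(\rho). \tag{2}
$$

**Theorem 2.** *Fix a self-correcting tree.*

1. *For all payoff laws, priors, and asymptotically greedy rules, almost surely*
$$
\underline v_s\le\liminf_k v_{k,s}\le\limsup_k v_{k,s}\le\overline v_s\qquad\text{for every }s.
$$
2. *A vector is an accumulation point of $v^*(Q,\beta)$ as $\beta\to\infty$, for some $Q$, if and only if it is an RVE valuation. Each such vector is also the almost-sure limit of an asymptotically greedy learner.*
3. *The vectors $\underline v$ and $\overline v$ are the least and greatest RVE valuations. In particular, the bounds in part 1 are sharp.*

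A class can sustain a valuation of at least $c$ only as part of a group whose members all earn at least $c$ while the group is ranked first. Formula (2) optimizes over the group and over the way its members share the competitive menus. Part 1 says that cycling and history dependence achieve nothing more. It covers, for example, Thompson sampling, vanishing optimism bonuses, and logit with growing sensitivity.

The gap between the bounds in Example 3.1 is typical. Call a tree *connected* if its competitive menus link all classes. Say that it *has a cycle* if there are distinct classes $s_1,\dots,s_l$ and distinct competitive menus $\omega_1,\dots,\omega_l$, with $l\ge2$, such that $\{s_i,s_{i+1}\}\subseteq\omega_i$ for each $i$ modulo $l$.

**Proposition 1.** *Suppose that a connected, strictly self-correcting tree has an RVE $(c\mathbf 1,\rho)$ in which $\rho$ has full support. If there are weights $\lambda_s>0$ with*

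$$
\lambda_s(\pi_s(\omega)-c)=\lambda_t(\pi_t(\omega)-c)\quad\text{for all competitive }\omega\text{ and all }s,t\in\omega, \tag{3}
$$

*then $\underline v=\overline v=c\mathbf 1$. Otherwise $\underline v_s<c<\overline v_s$ for every $s$. If the tree has a cycle, the first case occurs only for a Lebesgue-null set of payoff arrays.*

Condition (3) says that the game with payoff differences $f_s(\cdot,c)$ has a weighted potential.

### 4.3 Dependence on Choice Noise

The extreme outcomes in Theorem 2 use correlated shocks designed for the tree. We now restrict attention to i.i.d. shocks, specified before the tree is.

A *shape* is an atomless law on $\mathbb R$ that has finite mean and whose support is an interval. We identify it with the corresponding law of i.i.d. shocks. A *compact family* $\mathcal Q$ is a weakly compact set of shapes, no two of which differ only by location and scale. This last restriction is needed because location does not affect choice and scale is absorbed by $\beta$.

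An *$\varepsilon$-extension* of an environment with classes $S_0$ is an environment with classes $S\supseteq S_0$ in which, with probability at least $1-\varepsilon$ in each period, the menu and payoffs are drawn as in the original.

**Theorem 3.** *Fix any environment with classes $S_0$, a compact family $\mathcal Q$, a continuous map $\phi:\mathcal Q\to\mathbb R^{S_0}$, and $\varepsilon>0$. There are a strictly self-correcting $\varepsilon$-extension and constants $\kappa,\hat\beta$ such that*

$$
\big|v^*_s(Q,\beta)-\kappa-\phi_s(Q)\big|\le\varepsilon\qquad\text{for all }s\in S_0,\ Q\in\mathcal Q,\ \beta\ge\hat\beta .
$$

By Theorem 1, learning reaches these valuations almost surely from every prior. In particular, one can assign any strict ranking of $S_0$ to each of finitely many shapes and realize all the assignments in one environment. Ann and Bea can then disagree about every pair of original classes, although the original menus make up almost all of their experience. The conclusion holds on an open set of trees with the same menus.

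The proof uses acyclic systems of menus to fix choice probabilities, as in Example 3.2. The scaled gaps $\beta(v_s-v_t)$ must then equal prescribed combinations of quantiles determined by the shocks. Rare menus convert these gaps into payoffs, and the functions of $Q$ obtained in this way are dense.

**Corollary 1.** *Let a compact family be the union of two disjoint compact sets $\mathcal Q_0$ and $\mathcal Q_1$. There is a global game of the form in Section 4.1 in which, at state $\theta=0$ and with probability tending to one as noise vanishes, all players stay if $Q\in\mathcal Q_0$ and all players exit if $Q\in\mathcal Q_1$.*

### 4.4 Dependence on Payoff Noise

One might respond to Theorem 3 by studying exact optimization. Ties are then broken by sampling error, and the dependence reappears there.

**Theorem 4.** *Fix any environment with classes $S_0$, vectors $w^1,\dots,w^J\in\mathbb R^{S_0}$, and $\varepsilon>0$. There are a strictly self-correcting $\varepsilon$-extension, a constant $\kappa$, and variances $0<\Sigma_1<\dots<\Sigma_J$ with the following property. If an independent $N(0,\Sigma_j)$ shock is added to every period's payoff, then for every prior and every greedy rule,*

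$$
\limsup_{k\to\infty}\ \max_{s\in S_0}\big|v_{k,s}-\kappa-w^j_s\big|\le\varepsilon\qquad\text{almost surely}.
$$

The added shock has the same law whatever the learner chooses. Every class is sampled with positive frequency, so the shock averages out of every valuation. Nevertheless, raising its variance can take her eventual strict ranking through all $|S_0|!$ possibilities, in any prescribed order.

The reason is the one in Example 3.3. Suppose that a class with payoff variance $V$ is pulled toward another with force $M$. At date $k$, the gap between them is typically of order $V/(Mk)$. Of two such classes, the one with the wider gap decides their mutual comparison. Adding common variance changes which gap is wider, and so changes the composition of the data.

## 5 Discussion

### 5.1 Misspecified Bayesian Learning

For the Bayesian in Section 2.2, the part of the Kullback–Leibler divergence that depends on her parameters involves only expected payoffs. The $J$ environments in Theorem 4 therefore have the same Berk–Nash equilibria (Esponda and Pouzo, 2016). They also have the same best-fitting beliefs at every frequency of play, and hence the same differential inclusion in the sense of Esponda, Pouzo, and Yamamoto (2021).

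In each environment her eventual ranking of $S_0$ is deterministic and independent of her prior, yet it differs across environments. No refinement built from those objects alone can predict it. Neither can the logit limit, which is the same in all $J$ environments.

### 5.2 Tie-breaking as an Instrument

Suppose that a platform can give categories arbitrarily small random advantages, for instance through the order of display. Theorems 1 and 2 show that, in a self-correcting tree, it can lead an otherwise greedy consumer to any RVE from any prior. It needs to know the tree, but it need not observe her history or change any product or menu.

### 5.3 Scope

The constructions for Theorems 3 and 4 use many auxiliary classes and large payoffs in rare menus. They do not show that the effects are large in a given application. For a given self-correcting tree, formula (2) measures the range of outcomes. Theorem 4 confines valuations to an arbitrarily small neighborhood and does not assert that they converge. Our bounds also assume that rankings are formed before the menu is seen, since menu-specific tie-breaking can sustain further valuation equilibria.

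## 6 Related Literature

The closest work is Jehiel and Satpathy (2026a,b), who introduce the model and prove global convergence under logit choice and self-correcting feedback. Satpathy (2026) extends the analysis to Markov decision problems, again with logit. Part 1 of Theorem 1 carries their convergence result over to general additive shocks. The remaining results concern what the limit depends on.

Global games originate with Carlsson and van Damme (1993). Carlsson (1989) and Frankel, Morris, and Pauzner (2003) give examples in which the selection depends on the noise. Basteck, Daniëls, and Heinemann (2013) give criteria under which it does not. Our Lemma 1 is the translation argument familiar from this literature.

Morris, Oyama, and Takahashi (2023) use *sequential obedience* to characterize the profiles of a binary-action supermodular game that are selected under some noise distribution; see also Oyama and Takahashi (2020) and Morris, Oyama, and Takahashi (2024). Through Theorem 1, the static parts of Theorem 2 are the counterpart of that characterization, and we take from it the idea of building shocks from a lottery over orders. The pathwise bound in part 1 is our addition. Those papers fix a game and choose the noise, much as Weinstein and Yildiz (2007) fix a game and perturb beliefs. Corollary 1 prescribes the selection across a whole family of i.i.d. noises and constructs one game. We know of no earlier result of that kind.

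Steiner and Stewart (2008) connect similarity-based learning across games to global games, and Beggs (2009) studies the adaptive adjustment of cutoffs in Bayesian games. Both begin with several strategic players. Here there is one decision-maker, and the game is among her categories.

Denrell and March (2001) show that risk affects adaptive learners who abandon an option after bad draws. In Theorem 4 no class is abandoned. The phenomenon is closer to the finding of Dai, Hasenbein, and Vande Vate (2004) that the stability of a queueing network can depend on distributions and not only on means. Finally, the proof of Theorem 3 uses the inversion of choice probabilities (Hotz and Miller, 1993), the identification of a law by expected order statistics (Hoeffding, 1953), and approximation by sums of sigmoids (Cybenko, 1989). We prove the versions we need.

## 7 Conclusion

Under self-correcting feedback, a coarse learner solves a global game among her own categories. She inherits both the uniqueness and the noise dependence of that game. Expected payoffs and menu frequencies give sharp bounds on her long-run valuations. Her position within those bounds, including her strict ranking, can be decided by the shape of vanishing choice errors or by the variance of mean-zero payoff shocks. Sharp bounds for trees that are not self-correcting remain open, as does the exact set of outcomes that payoff noise alone can produce in a given tree.

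## A Appendix: Omitted Proofs

### A.1 Preliminaries

Norms are maximum norms, and $q=\min_s q_s$. We have $f_s(B,c)=f_s(B,m_s)-(c-m_s)D_s(B)$ and $f_s(S\setminus\{s\},m_s)=0$. In a self-correcting tree it follows that

$$
f_s(\cdot,c)\text{ is nonincreasing if }c\ge m_s,\qquad f_s(\cdot,m_s)\ge0,\qquad f_s(\cdot,c)>0\text{ if }c<m_s. \tag{4}
$$

In particular, $\pi_s(\{s\})\ge m_s$ and $f_s(B,\pi_s(\{s\}))\le f_s(\emptyset,\pi_s(\{s\}))=0$. Hence $m_s\le g_s(\rho)\le\pi_s(\{s\})$ for every $\rho$.

Let $\mathcal F_k$ contain the history before date $k$ and the ranking $\tau_k$. We use two standard facts (Hall and Heyde, 1980, Ch. 2). A martingale converges almost surely on the event that its conditional variances are summable. Also, if $X_k$ is $\mathcal F_{k+1}$-measurable and $\sup_k\mathbb E[X_k^2\mid\mathcal F_k]<\infty$ almost surely, then $k^{-1}\sum_{j<k}(X_j-\mathbb E[X_j\mid\mathcal F_j])\to0$ almost surely. We call the second fact the *strong law*.

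Let $\hat\rho_k$ be the empirical distribution of $\tau_0,\dots,\tau_{k-1}$. Under any rule, almost surely,

$$
\liminf_k\frac{n_{k,s}}k\ge q_s,\qquad \sum_{j<k}r_j^2=O(k),\qquad v_k-g(\hat\rho_k)\to0. \tag{5}
$$

The first claim counts singleton menus. For the second, bound $r_j^2$ by the sum of the squared potential payoffs of all pairs $(s,\omega)$ at date $j$, which is i.i.d. and integrable. The third is the strong law applied to the numerator and denominator of (1). Thus valuations are bounded and $r_k/k\to0$.

### A.2 Theorem 1

**Lemma 1.** *An SVE $v^*$ exists. Let $w\in\mathbb R^S$. If $s$ maximizes $w_t-v_t^*$ over $t$ and the maximum is $d\ge0$, then $H_s(w)\le-qd$. If $s$ minimizes it and the minimum is $-d\le0$, then $H_s(w)\ge qd$. Consequently,*

$$
H(w)\ge0\Rightarrow w\le v^*,\qquad H(w)\le0\Rightarrow w\ge v^*,\qquad \|w-v^*\|\le\|H(w)\|/q. \tag{6}
$$

*Proof.* Ties have probability zero, so $\rho(v)$ and $H(v)$ are continuous. Brouwer's theorem gives a fixed point $v^*$ of $v\mapsto g(\rho(v))$ on $\prod_s[m_s,\pi_s(\{s\})]$.

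In the first case, fix $\xi$. Let $B$ and $B^*$ be the sets of classes below $s$ in the rankings of $w+\xi/\beta$ and $v^*+\xi/\beta$. Since $s$ has gained the most, $B\supseteq B^*$. As $v_s^*\ge m_s$, (4) gives

$$
f_s(B,w_s)\le f_s(B,v_s^*)-qd\le f_s(B^*,v^*_s)-qd.
$$

Take expectations. The second case is symmetric, and (6) follows from the two cases. ∎

*Proof of part 1.* Uniqueness follows from (6). Write

$$
v_{k+1,s}-v_{k,s}=\alpha_{k,s}\big(H_s(v_k)+\zeta_{k,s}\big),\qquad \alpha_{k,s}=1/(n_{k,s}+1).
$$

Here $\zeta_k$ has mean zero given the history before $\xi_k$ is drawn, and its conditional variances are almost surely bounded. By (5), $\sum_k\alpha_{k,s}\zeta_{k,s}$ converges. Put $y_{k,s}=v_{k,s}+\sum_{j\ge k}\alpha_{j,s}\zeta_{j,s}$. Then $y_k-v_k\to0$ and $y_{k+1,s}-y_{k,s}=\alpha_{k,s}H_s(v_k)$.

Let $d_k=\|y_k-v^*\|$ and fix $\delta>0$. Suppose that $d_{k+1}\ge\delta$, with the norm attained at $s$. Assume $y_{k+1,s}>v_s^*$, the other case being symmetric. Lemma 1 gives $H_s(y_{k+1})\le-q\delta$. For large $k$, uniform continuity on bounded sets gives $H_s(v_k)\le-q\delta/2$, and $\alpha_{k,s}\ge1/(2k)$. Thus, for all large $k$,

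$$
d_{k+1}\ge\delta\quad\Longrightarrow\quad d_{k+1}\le d_k-q\delta/(4k).
$$

Since the harmonic series diverges, $d_k$ eventually falls below $\delta$ and stays there. Hence $v_k\to v^*$.

*Proof of part 2.* If the other players use cutoffs $w_{-s}$, the gain from staying at signal $x$ is $H_s(x,w_{-s})$. By Lemma 1, $H_s(x,v^*_{-s})$ is positive for $x<v_s^*$ and negative for $x>v_s^*$. So the cutoffs $v^*$ form an equilibrium.

In any equilibrium, $s$ stays below $m_s$ and exits above $\pi_s(\{s\})$. Let $w_s$ be the supremum of the signals at which she stays with positive probability. Every rival $t$ exits above $w_t$. By (4), the gain from staying at any $x\ge m_s$ is therefore at most $H_s(x,w_{-s})$. This gives $H_s(w)\ge0$, by continuity if $w_s>m_s$ and by (4) if $w_s=m_s$. Hence $w\le v^*$.

Similarly, let $w_s'\ge m_s$ be the infimum of the signals at which $s$ exits with positive probability. The gain from staying at $x\ge m_s$ is at least $H_s(x,w'_{-s})$. Hence $H(w')\le0$ and $w'\ge v^*$. The equilibrium thus has cutoffs $v^*$.

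*Proof of the converse.* Let $a_s(B)$ be the gain from staying in the given game, which is strictly decreasing in $B$. For a menu law $p$ with full support, define $\pi$ by

$$
p(\omega)\pi_s(\omega)=\sum_{B\subseteq\omega\setminus\{s\}}(-1)^{|\omega|-1-|B|}a_s(B).
$$

Möbius inversion gives $f_s(B,0)=a_s(B)$. Therefore

$$
f_s(B,m_s)=a_s(B)-a_s(S\setminus\{s\})\,\frac{D_s(B)}{D_s(S\setminus\{s\})}.
$$

The ratio tends to one as $p$ tends to the uniform law on singletons. For $p$ close enough to that law, the expression is decreasing in $B$. ∎

### A.3 Theorem 2

We give the arguments for $\overline v$ and then indicate the changes for $\underline v$. By (4), for any finite measure on pairs of sets $B'\subseteq B$ and any $c$,

$$
\int f_s(B,c)\ge0\ \Rightarrow\ \int f_s(B',c)\ge0,\qquad
\int f_s(B',c)\le0\ \Rightarrow\ \int f_s(B,c)\le0. \tag{7}
$$

Call $U$ *$c$-sustainable* if some $\rho\in\mathcal R^+(U)$ has $f_t(\rho,c)\ge0$ for all $t\in U$. By (2), $\overline v_s\ge c$ if and only if $s$ belongs to a $c$-sustainable set. A *top segment* of a ranking is a set, possibly empty, that is ranked above its complement.

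**Lemma 2.** *Let $\nu$ be a finite measure on pairs $(A,\tau)$ in which $A$ is a top segment of $\tau$. Suppose that*

$$
\int\mathbf 1\{s\in A\}f_s(B_s(\tau),c)\,d\nu\ge0\qquad\text{for every }s.
$$

*Then the union $U$ of the sets $A$ in the support of $\nu$ is $c$-sustainable.*

*Proof.* We show by downward induction on $T\subseteq U$ that there is a random ordering of $U\setminus T$ with the following property. When it is placed below $T$ and above $S\setminus U$, each of its members has nonnegative expected surplus over $c$. The case $T=U$ is vacuous, and the case $T=\emptyset$ is the lemma.

For $T\ne U$, draw $(A,\tau)$ from $\nu$ conditional on $A\not\subseteq T$. List $A\setminus T$ in the order $\tau$. Then continue with the random ordering already constructed for $T\cup A$.

Fix $s\in U\setminus T$. On the event $s\in A$, the set below $s$ is $B_s(\tau)\setminus T$. This event is contained in the conditioning event, so by the hypothesis and (7) it contributes a nonnegative amount to the expected surplus of $s$. The event $s\notin A$ contributes a nonnegative amount by induction. ∎

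*Proof of part 1.* For $c\in\mathbb R$, put $Y_{k,t}=n_{k,t}(v_{k,t}-c)$. Its increment $\Delta_{k,t}=\mathbf 1\{s_k=t\}(r_k-c)$ has conditional mean $f_t(B_t(\tau_k),c)$. By the strong law and Fubini's theorem, almost every sample path satisfies

$$
\frac1k\sum_{j<k}\mathbf 1\{v_{j,t}>c\}\big[\Delta_{j,t}-f_t(B_t(\tau_j),c)\big]\to0 \tag{8}
$$

for all $t$ and Lebesgue-almost every $c$. Fix such a path on which (5) and asymptotic greediness also hold. Suppose that $v^+:=\limsup_k v_{k,s}>\overline v_s$ for some $s$.

Pass to a subsequence along which $v_{k,s}\to v^+$ and the empirical distribution of $(v_j,\tau_j)_{j<k}$ converges weakly to some $\nu$. For each $\delta>0$, the set of pairs $(v,\tau)$ in which $\tau$ reverses a valuation gap larger than $\delta$ is open and has vanishing empirical mass. Hence $\tau$ is consistent with $v$, $\nu$-almost surely. Choose $c\in(\overline v_s,v^+)$ that satisfies (8) and has $\nu(v_t=c)=0$ for all $t$.

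Positive parts obey

$$
0\le Y_{j+1,t}^+-Y_{j,t}^+-\mathbf 1\{v_{j,t}>c\}\Delta_{j,t}\le|\Delta_{j,t}|\,\mathbf 1\{|Y_{j,t}|\le|\Delta_{j,t}|\}.
$$

The last event implies $|v_{j,t}-c|\le|\Delta_{j,t}|/n_{j,t}$, and this bound tends to zero. As $\nu(v_t=c)=0$, the event has vanishing frequency along the subsequence. By Cauchy–Schwarz and (5), the average of the right side vanishes too. Summing over $j$ and using (8),

$$
\int\mathbf 1\{v_t>c\}f_t(B_t(\tau),c)\,d\nu=\lim\frac{Y^+_{k,t}}k\ge0\qquad\text{for every }t.
$$

For $t=s$ the limit is at least $q(v^+-c)>0$, so $\nu(v_s>c)>0$. The set $A=\{t:v_t>c\}$ is $\nu$-almost surely a top segment of $\tau$. Lemma 2 now puts $s$ in a $c$-sustainable set, which contradicts $c>\overline v_s$.

*Proof of part 2.* Suppose that $v^*(Q,\beta)\to v$ along a sequence $\beta\to\infty$. Pass to a subsequence on which the associated lotteries converge to some $\rho$. Then $v=g(\rho)$ by continuity. If $v_s>v_t$, the probability of ranking $t$ above $s$ tends to zero. So $(v,\rho)$ is an RVE.

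Conversely, let $\rho$ be any lottery over rankings consistent with a vector $v$. Draw $\tau\sim\rho$ and set $\xi_s=|B_s(\tau)|+U_s$, where the $U_s$ are independent and uniform on $(0,1)$. Call the law of $\xi$ $Q_\rho$. For every $\beta$, the ranking of $v+\xi/\beta$ is $\tau$. If $(v,\rho)$ is an RVE, it follows that $v^*(Q_\rho,\beta)=v$ for every $\beta$.

Finally, a learner who draws each $\tau_k$ independently from this $\rho$ has $v_k\to g(\rho)=v$ by (5). She is therefore asymptotically greedy.

*Proof of part 3.* If $(v,\rho)$ is an RVE, then $\{t:v_t\ge v_s\}$ is $v_s$-sustainable. Hence $v\le\overline v$.

For each value $c$ taken by $\overline v$, the set $\{t:\overline v_t\ge c\}$ is the union of all $c$-sustainable sets. Applying Lemma 2 to the sum of their lotteries shows that this union is itself $c$-sustainable, by some lottery $\rho_c$.

Now rank the classes by $\overline v$, and order those at each level $c$ by an independent draw from $\rho_c$. Call the resulting lottery $\rho$. Relative to the draw from $\rho_c$, the set below a class at level $c$ can only shrink. By (7), $f_s(\rho,\overline v_s)\ge0$ for all $s$. Under $Q_\rho$ this says $H(\overline v)\ge0$, so $v^*(Q_\rho,\beta)\ge\overline v$ for every $\beta$. An accumulation point as $\beta\to\infty$ is an RVE valuation, and must therefore equal $\overline v$.

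For $\underline v$, use bottom segments, negative parts, and the second implication in (7) throughout. In Lemma 2, $T$ is then placed at the bottom, and the set below $s\in A\setminus T$ becomes $B_s(\tau)\cup T$. ∎

### A.4 Proposition 1

Let $E$ be the linear span of the vectors $(f_s(B_s(\tau),c))_s$ as $\tau$ varies. These vectors average to zero under a lottery with full support, so their convex hull contains a neighborhood of zero in $E$. If $E$ contains a strictly positive vector, some lottery has $g_s>c$ for all $s$, and another has $g_s<c$ for all $s$. Taking $U=S$ in (2) gives $\underline v_s<c<\overline v_s$.

Otherwise, separation gives a nonzero $\lambda\ge0$ orthogonal to $E$. Compare two rankings that differ by swapping $s$ and $t$ directly above a set $B$. This gives

$$
\sum_{\{s,t\}\subseteq\omega\subseteq B\cup\{s,t\}}p(\omega)\big[\lambda_s(\pi_s(\omega)-c)-\lambda_t(\pi_t(\omega)-c)\big]=0.
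$$

Induction on $B$ yields (3). In competitive menus $\pi_s(\omega)<m_s\le c$, so connectedness forces every $\lambda_s$ to be positive.

Now assume (3). Let $\psi(\omega)$ be the common value of $\lambda_s(\pi_s(\omega)-c)$ over $s\in\omega$. It is negative on competitive menus. For $\rho'\in\mathcal R^+(U)$,

$$
\sum_{s\in U}\lambda_sf_s(\rho',c)=\sum_{\omega\cap U\ne\emptyset}p(\omega)\psi(\omega)\le\sum_{s\in U}\lambda_sf_s(\rho,c)=0.
$$

So some $s\in U$ has $g_s(\rho')\le c$, and $\overline v\le c\mathbf 1$. For $\rho'\in\mathcal R^-(U)$, the first sum equals $\sum_{\omega\subseteq U}p(\omega)\psi(\omega)$, which is nonnegative by the same comparison. Hence $\underline v\ge c\mathbf 1$.

Finally, along a cycle, (3) implies $\prod_i(\pi_{s_i}(\omega_i)-c)=\prod_i(\pi_{s_{i+1}}(\omega_i)-c)$. Fix pairwise distinct competitive payoffs. This equation then has finitely many solutions $c$, and each admissible one determines $\lambda$ up to scale. For each of them, the requirement $\sum_\omega p(\omega)\psi(\omega)=0$ confines the singleton payoffs to a hyperplane. Fubini's theorem completes the proof. ∎

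### A.5 A Construction Common to Theorems 3 and 4

From now on we give menus positive weights and normalize them at the end. Normalization multiplies $f$, $H$, and $q$ by the same constant. Adding a constant to all payoffs and initial valuations adds it to all valuations and preserves strict self-correction.

Suppose that for each $o\in S_0$ we have a *block*: a strictly self-correcting tree on new classes, with a *root* $\ell_o$ that belongs to a competitive menu. Fix $\bar c>1$. Form an environment from the menus of all the blocks and the following menus:

- for each $o$, a link $\{o,\ell_o\}$ of weight $\delta$, which pays $-M_0$ to $o$ and pays $\ell_o$ its lowest expected payoff in its block;
- for each $o$, a singleton $\{o\}$ of weight $\delta$, which pays $M_0$;
- the original menus, with total weight $W$ and with payoffs lowered by $\kappa_0$.

If $\{o\}$ appears twice, merge the two copies by mixing their payoff laws. Choose the parameters in the following order.

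1. Take $\delta\le1$ small enough that the roots still satisfy the strict inequalities in Definition 1.
2. Take $W$ large enough that the original menus have probability at least $1-\varepsilon$.
3. Let $W_o$ be the weight of the original menus containing $o$. Then $m_o$ does not depend on $M_0$, and it falls with $\kappa_0$ at the rate $W_o/(W_o+2\delta)<1$. Take $\kappa_0$ large enough that every lowered expected payoff of each $o$ is below both $0$ and $m_o$.
4. Take $M_0$ large enough that $-M_0<m_o$ and that, for all $o$ and all $c\in[1,\bar c]$,

$$
f_o(B,c)\le-\delta\ \text{ if }\ell_o\in B,\qquad f_o(B,c)\ge\delta\ \text{ if }\ell_o\notin B. \tag{9}
$$

The first inequality in (9) holds because the terms $\pm\delta M_0$ cancel. The second holds because $\delta M_0$ dominates the other terms. The resulting tree is strictly self-correcting. Raising all payoffs by $\kappa_0$ turns it into an $\varepsilon$-extension, and we omit this last translation below.

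### A.6 Theorem 3

Let $\xi_0,\xi_1,\dots$ be i.i.d. with shape $Q$. For $j\ge1$ and $b\in(0,1)$, let $\chi_{j,b}(Q)$ be the $b$-quantile of

$$
Z_j=\max_{1\le i\le j}\xi_i-\xi_0.
$$

The support of a continuous function of finitely many shocks is the closure of the image of a connected set, and so is an interval. Since $Z_j$ is also atomless, the quantile is unique and is continuous in $Q$.

Put $\chi_0=\chi_{1,3/4}$. By symmetry of $Z_1$, we have $\chi_{1,1/2}=0<\chi_0$. Let $\Phi_Q$ be the distribution function of $Z_1$. The map $(Q,x)\mapsto\Phi_Q(x)$ is continuous. Let $\mathcal L$ be the set of finite integer combinations of the functions $\chi_{j,b}$. Recall that a compact family is tight.

**Lemma 3.** *Finite sums $Q\mapsto\sum_i a_i\Phi_Q(L_i(Q))$, with $a_i\in\mathbb R$ and $L_i\in\mathcal L$, are uniformly dense in $C(\mathcal Q)$.*

*Proof.* The ratios $\chi_{j,b}/\chi_0$ separate the points of $\mathcal Q$. Indeed, suppose that they all agree at two shapes. Center both shapes, and rescale one so that the values of $\chi_0$ agree. Then each $Z_j$ has the same law under both. Hence so does the number

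$$
\mathbb E Z_j=j\int_0^1Q^{-1}(t)\,t^{j-1}dt,
$$

where $Q^{-1}$ is the quantile function. An integrable function on $[0,1]$ is determined by its moments, so the two normalized shapes coincide. By the definition of a compact family, the original shapes are equal.

The functions $\exp(L/\chi_0)$, $L\in\mathcal L$, therefore span an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, it suffices to approximate each of them.

Write $x=L(Q)/\chi_0(Q)$, and take an integer $R$ with $|x|\le R$ on $\mathcal Q$. For an integer $l\ge1$, the staircase

$$
e^{-R}+\sum_{i=1-lR}^{lR}\big(e^{i/l}-e^{(i-1)/l}\big)\mathbf 1\{x>i/l\}
$$

is within $e^R/l$ of $e^x$. Its constant term equals $2e^{-R}\Phi_Q(0)$. Replace the $i$-th indicator by $\Phi_Q\big(n(lL-i\chi_0)(Q)\big)$, where $n$ is a positive integer. The argument equals $n\chi_0(Q)(lx-i)$. By tightness and $\min_{\mathcal Q}\chi_0>0$, the error from this replacement vanishes as $n\to\infty$, uniformly where $|lx-i|\ge1$. At each $Q$, at most two indices violate that inequality. The total error is thus at most $3e^R/l+o(1)$. ∎

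**Lemma 4.** *Fix a finite menu, and let $\sigma(u;Q)$ be the vector of probabilities with which each class maximizes $u_s+\xi_s$. Suppose that $u(Q)$ is continuous and that $\sigma(u(Q);Q)=\sigma^0$ on $\mathcal Q$, where $\sigma^0$ is strictly positive. If $Q_n\in\mathcal Q$ and $\sigma(u^n;Q_n)\to\sigma^0$, then $u^n-u(Q_n)\to0$ modulo constant vectors.*

*Proof.* By tightness, the differences between coordinates of $u^n$ are bounded, since otherwise some probability would tend to zero along a subsequence. After normalizing, it suffices to consider a subsequence with $Q_n\to Q$ and $u^n\to u'$. Ties have probability zero under $Q$, so $\sigma(u';Q)=\sigma^0$. Write $u=u(Q)$, and suppose that $u'-u$ is not constant.

Let $A$ be the set on which $u'-u$ is largest, and let $d>0$ be the gap to its next largest value. Put

$$
X=\max_{s\in A}(u_s+\xi_s)-\max_{s\notin A}(u_s+\xi_s).
$$

The support of $X$ is an interval containing points of both signs, so $\Pr(-d<X<0)>0$. Hence $A$ is chosen with strictly higher probability at $u'$ than at $u$, a contradiction. ∎

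**Lemma 5.** *For every continuous $\varphi:\mathcal Q\to\mathbb R$ and $\varepsilon>0$, there are a connected, strictly self-correcting tree with at least two classes and a constant $\hat\beta$ such that $|v_s^*(Q,\beta)-\varphi(Q)|\le\varepsilon$ for all classes $s$, all $Q\in\mathcal Q$, and all $\beta\ge\hat\beta$.*

*Proof.* By Lemma 3, we may assume that $\varphi(Q)=\sum_{i=1}^Ia_i\Phi_Q(L_i(Q))$, with $I\ge1$.

*Step 1: Construction.* Start from a root with offset $u=0$. A *$(j,b)$-step* from an existing class $t$ creates a menu consisting of $t$, a new class called the tip, and $j-1$ further new classes. The tip has offset $u_t(Q)+\chi_{j,b}(Q)$, and the other new classes have offset $u_t(Q)$. At these offsets, the tip is chosen with probability $b$ and every other member with probability $(1-b)/j$, whatever $Q$ is. Denote these probabilities by $\sigma^0_\omega$.

Write each $L_i$ as a difference of two nonempty sums of functions $\chi_{j,b}$, adding $\chi_{1,1/2}=0$ if necessary. For each sum, build a new chain of steps that starts at the root and continues from each tip. The final tips $s_i,t_i$ of the two chains satisfy $u_{s_i}-u_{t_i}=L_i$.

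Let $N$ be the total number of steps. With parameters $\eta\le1\le z$, the tree has:

- each step menu, with weight one and zero payoffs;
- each singleton $\{s\}$, with weight $q_s=\sum_{\omega}\sigma^0_\omega(s)$, summed over step menus, and payoff $2z$;
- each menu $\{s_i,t_i\}$, with weight $\eta$, paying $2Na_i/\eta$ to $s_i$ and zero to $t_i$.

The singleton weights sum to $N$, so the total weight is $2N+I\eta$. For fixed $\eta$, the tree is strictly self-correcting when $z$ is large, and we only consider such $z$. The estimates below are uniform in $Q\in\mathcal Q$, $\beta\ge1$, $\eta$, and $z$.

*Step 2: Choice probabilities.* Evaluate $H_s$ at $w=z\mathbf 1+u(Q)/\beta$. The singleton and the step menus together contribute $q_s(2z-2w_s)=O(1)$. The other menus contribute $O(1+\eta z)$. By (6), $v_s^*=z+O(1+\eta z)$.

Let $\sigma_\omega$ be the choice probabilities at $v^*$, and let $\Lambda_s$ be the total weight with which $s$ is chosen. Consistency gives $v_s^*\Lambda_s=2zq_s+O(1)$. So $\Lambda_s=2q_s+O(\eta+1/z)$ when $\eta+1/z$ is small. Summing over step menus only,

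$$
\sum_\omega\big(\sigma_\omega(s)-\sigma_\omega^0(s)\big)=O(\eta+1/z)\qquad\text{for every }s.
$$

The new classes of the last step belong to no other step menu. Their probabilities are therefore within $O(\eta+1/z)$ of $\sigma^0_\omega$. The same holds for the remaining member, because probabilities sum to one. Removing the steps in reverse order gives $\sigma_\omega=\sigma^0_\omega+O(\eta+1/z)$ in every step menu.

Apply Lemma 4 in each step menu and sum along chains. As $\eta+1/z\to0$, uniformly in $Q$ and $\beta$,

$$
\beta(v_s^*-v_t^*)-\big(u_s(Q)-u_t(Q)\big)\to0\qquad\text{for all }s,t.
$$

Thus all valuations lie within $O(1/\beta)$ of one another. Moreover, the probability $\sigma_i$ of choosing $s_i$ over $t_i$ converges uniformly to $\Phi_Q(L_i(Q))$.

*Step 3: The level of the tie.* Summing the consistency equations gives

$$
\frac{\sum_s\Lambda_sv_s^*}{\sum_s\Lambda_s}=\frac{2Nz}{2N+I\eta}+\frac{2N}{2N+I\eta}\sum_ia_i\sigma_i.
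$$

Choose $\eta$ small and then $z$ large, so that the last term is uniformly within $\varepsilon/2$ of $\varphi(Q)$. Subtract the constant $2Nz/(2N+I\eta)$ from all payoffs. Finally, choose $\hat\beta$ so that all valuations are within $\varepsilon/2$ of their weighted average. ∎

*Proof of Theorem 3.* Adding a constant to $\phi$, assume that $\phi_o\ge2$ for all $o\in S_0$. Assume also that $\varepsilon\le1/3$. For each $o$, take the block given by Lemma 5 for $\phi_o$. Let $v^1$ collect the SVE of the separate blocks. Join the blocks as in A.5, with $\bar c=1+\max_{o,Q}\phi_o(Q)$.

Define $w^\pm_s=v_s^1\pm\varepsilon$ on the blocks and $w_o^\pm=v^1_{\ell_o}\pm2\varepsilon$ on $S_0$. For large $\beta$, all these coordinates lie in $[1,\bar c]$.

A common translation leaves choice within a block unchanged. The block's menus therefore contribute at most $-\varepsilon q_s$ to $H_s(w^+)$ and at least $\varepsilon q_s$ to $H_s(w^-)$. The link contributes $O(\delta)$ at the root, uniformly in $Q$ and in large $\beta$. Choosing $\delta$ small enough preserves these signs.

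As $\beta\to\infty$, class $o$ is ranked above $\ell_o$ at $w^+$, and below it at $w^-$, with probability tending to one. This is uniform in $Q$ by tightness. By (9), $H_o(w^+)<0<H_o(w^-)$ for all large $\beta$.

Hence (6) gives $w^-\le v^*\le w^+$, so $|v_o^*-\phi_o(Q)|\le3\varepsilon$. Since $\varepsilon$ was arbitrary, the theorem follows. The last inequality in (6) also shows that small changes in payoffs and in the positive menu probabilities move $v^*$ by a small amount, uniformly in $(Q,\beta)$. This gives the openness claim. ∎

*Proof of Corollary 1.* Apply Lemma 5 with $\varepsilon=1/2$, $\varphi=1$ on $\mathcal Q_0$, and $\varphi=-1$ on $\mathcal Q_1$. By Theorem 1, for large $\beta$, all cutoffs are at least $1/2$ on $\mathcal Q_0$ and at most $-1/2$ on $\mathcal Q_1$. At $\theta=0$, all signals tend to zero. ∎

### A.7 Theorem 4

Rescaling payoffs rescales valuations and leaves greedy rankings unchanged. We may therefore assume that $|w_o^j|\le1/(8J)$ for all $o$ and $j$, and that $\varepsilon\le1$.

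*Step 1: The blocks.* The block for $o$ has a root $\ell$ and $N$ pairs $(a,b)$. The menu $\{\ell\}$ has weight $N$ and pays $105$. Each pair brings the five menus $\{a\},\{b\},\{\ell,a\},\{\ell,b\},\{a,b\}$, each of weight one. Expected payoffs are those in Example 3.3, except that each member $s$ of a pair has its own scale $M_s$ in place of $M$. The block is strictly self-correcting, since $m_\ell=140/3>35$ and $m_s=-2M_s/3>-M_s$.

Fix a large $N$ and join the blocks as in A.5, with $\bar c=107$. This fixes all menu probabilities, independently of the scales $M_s$. Below, $C$ denotes positive constants that depend only on these probabilities.

At each noise level $j$, one member of each pair will be designated *loose*. Put $N_j=\lfloor N(1/2+w^j_o)\rfloor$. For $N\ge8(J+1)$,

$$
\sum_{j<J}|N_{j+1}-N_j|\le N/4+J\le\min\{N_1,N-N_1\}.
$$

We can therefore designate $a$ as loose in exactly $N_j$ pairs at level $j$, with each pair changing its designation at most once as $j$ rises.

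Let $K$ be large, and set $\Sigma_j=4K^5(2K^2)^j$ for $j=1,\dots,J+1$. Consider a pair in which $t$ is designated loose at levels $j\le i$ and its partner $t'$ at levels $j>i$, where $1\le i\le J$. Set $M_t=2K^2$ and $M_{t'}=K$. Make the payoffs of $t$ normal with variance $\Sigma_{i+1}$. The payoffs of $t'$ and of the root are deterministic before the common shock is added.

Fix a level $j$. Let $V_s$ be the payoff variance of $s$ in each of its menus, including the common shock. For pair members, put $\gamma_s=V_s/M_s$. Then $V_t=\Sigma_{i+1}+\Sigma_j$ and $V_{t'}=V_\ell=\Sigma_j$.

- If $j\le i$, then $\gamma_t\ge\Sigma_i\ge K\gamma_{t'}$.
- If $j>i$, then $\gamma_t\le\Sigma_j/K^2=\gamma_{t'}/K$.

So every pair member $s$, with partner $s'$, satisfies

$$
M_s\ge K,\qquad V_s\ge\max\{KM_s^2,V_\ell\},\qquad \gamma_s\ge K\gamma_{s'}\ \text{ if }s\text{ is loose}. \tag{10}
$$

All statements below hold almost surely. Write $\operatorname{fr}$ for the upper asymptotic frequency of a set of dates.

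*Step 2: The size of a gap.* By (5), eventually $v_{k,\ell}\in[1,106]$ and all ratios $n_{k,s}/n_{k,t}$ are at most a constant $C_1$ that depends only on the menu probabilities. For a pair member $s$, put

$$
G^s_k=n_{k,s}(v_{k,s}-v_{k,\ell}).
$$

We drop the superscript in this step. The increment $\Delta_k=G_{k+1}-G_k$ equals $r_k-v_{k,\ell}$ if $s$ is chosen. It equals $-n_{k,s}(r_k-v_{k,\ell})/(n_{k,\ell}+1)$ if $\ell$ is chosen, and is zero otherwise. Let $p_0$ be the probability of a menu of weight one. The conditional mean of $\Delta_k$ is eventually

$$
\mu_k=p_0M_s\big(3-4\cdot\mathbf 1\{\ell\in B_s(\tau_k)\}-\mathbf 1\{s'\in B_s(\tau_k)\}\big)+e_k,\qquad |e_k|\le C.
$$

A greedy learner ranks $s$ above $\ell$ when $G_k>0$ and below $\ell$ when $G_k<0$. For large $K$, it follows from (10) that eventually

$$
\operatorname{sign}(G_k)\,\mu_k\le-M_s/C\ \text{ if }G_k\ne0,\qquad |\mu_k|\le CM_s,\qquad \mathbb E[\Delta_k^2\mid\mathcal F_k]\le CV_s. \tag{11}
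$$

For $R>0$, let $h(x)=x^2/(2R)$ if $|x|\le R$, and $h(x)=|x|-R/2$ otherwise. This function is convex and 1-Lipschitz, and $h'$ is $1/R$-Lipschitz. Define

$$
E_k=\mathbb E\big[h(G_k+\Delta_k)-h(G_k)-h'(G_k)\Delta_k\mid\mathcal F_k\big].
$$

Eventually $0\le E_k\le CV_s/R$. The strong law and (11) give

$$
\frac{h(G_k)}k=\frac1k\sum_{l<k}E_l-\frac1k\sum_{l<k}|h'(G_l)\mu_l|+o(1). \tag{12}
$$

Hence $\limsup_k|G_k|/k\le CV_s/R$ for every integer $R$. So $G_k/k\to0$, which implies $v_{k,s}-v_{k,\ell}\to0$. It also implies that the two averages in (12) differ by $o(1)$. The first is asymptotically at most $CV_s/R$. The summand of the second is at least $M_s/C$ when $|G_l|\ge R$. Therefore

$$
\operatorname{fr}\{|G_k|\ge R\}\le C\gamma_s/R. \tag{13}
$$

Now let $R\ge2\sqrt{V_s}$, and suppose that $|G_k|\le R/2$. With probability $p_0$ the menu is $\{s\}$. In that case $\Delta_k$ is normal with variance $V_s$, so $|\Delta_k|\ge\sqrt{V_s}$ with probability at least $0.3$, whatever its mean. The expression inside $E_k$ is nonnegative and convex in $\Delta_k$, vanishes at zero, and equals $V_s/(2R)$ at $\pm\sqrt{V_s}$. Thus $E_k\ge V_s/(CR)$. The second average in (12) is asymptotically at most $CM_s$, so

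$$
\operatorname{fr}\{|G_k|\le R/2\}\le CR/\gamma_s\qquad\text{if }R\ge2\sqrt{V_s}. \tag{14}
$$

*Step 3: Choice frequencies.* Let $s$ be loose and let $s'$ be its partner. Apply (14) to $s$ with $R=2\gamma_s/\sqrt K$, which is at least $2\sqrt{V_s}$ by (10). Apply (13) to $s'$ with $R=\gamma_s/(C_1\sqrt K)$. Outside a set of dates of frequency at most $C/\sqrt K$,

$$
|G_k^s|>\gamma_s/\sqrt K>C_1|G_k^{s'}|,\qquad\text{and hence}\qquad |v_{k,s}-v_{k,\ell}|>|v_{k,s'}-v_{k,\ell}|.
$$

At those dates, $s$ is ranked above $s'$ if and only if it is ranked above $\ell$.

Let $y_{st}$ be the fraction of the first $k$ dates at which $s$ is ranked above $t$. Write $\approx$ for equality up to an error whose limit superior is at most $C/\sqrt K$. We have just shown that $y_{ss'}\approx y_{s\ell}$.

By (5), $f_t(\hat\rho_k,v_{k,t})\to0$ for every class $t$. The valuations of $s$ and $s'$ eventually lie in $[0,107]$. Dividing their equations by their scales gives

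$$
4y_{s\ell}+y_{ss'}\approx3,\qquad 4y_{s'\ell}+(1-y_{ss'})\approx3.
$$

Thus $y_{s\ell}\approx3/5$ and $y_{s'\ell}\approx13/20$. Equivalently, $y_{\ell s}\approx8/20$ and $y_{\ell s'}\approx7/20$.

*Step 4: Valuations.* The root receives $35$ against each $a$, and zero against each $b$ and in its link. By (5),

$$
v_{k,\ell}\approx\frac{105N+35(7N+N_j)/20}{N+3N/4+\delta y_{\ell o}}=67+\frac{N_j}N+O(1/N)=67.5+w_o^j+O(1/N).
$$

The constants in $O(1/N)$ are absolute. Choose $N$ large and then $K$ large. Eventually $c_-<v_{k,\ell}<c_+$, where $c_\pm=67.5+w_o^j\pm\varepsilon$.

It remains to transfer this bound to $o$. Put $Y_k=n_{k,o}(v_{k,o}-c_+)$. At late dates with $Y_k>0$, class $o$ is ranked above $\ell$. By (9), the increment of $Y_k$ then has negative conditional mean. The martingale part of $Y_k$ is $o(k)$ by the strong law, and so are its individual increments by (5).

Fix a date after which the drift condition holds. Sum the increments of $Y$ from the last later date at which $Y\le0$, or from the fixed date if there is none. This gives $\limsup_kY_k/k\le0$, and hence $\limsup_kv_{k,o}\le c_+$. The symmetric argument, using the second inequality in (9), gives $\liminf_kv_{k,o}\ge c_-$.

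The parameters can be chosen in common for the finitely many $o$ and $j$. The theorem follows with $\kappa=\kappa_0+67.5$, before the initial rescaling is undone. ∎
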